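# BAYESIAN NONPARAMETRIC INFERENCE FOR MONOTONE FUNCTIONALS OF SHOCK MODELS: THE PRICE OF A SINGLE PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Poisson shock process of fixed intensity is observed for a period in which $n$ shocks are expected. We consider every measurable functional that is stochastically monotone in the damage distribution. Suppose that some estimator attains accuracy $r$ from $cn/\sqrt{\log n}$ shocks, uniformly on a shrinking Hellinger neighborhood of the truth. We show that, for small $c$ and large $n$, the gamma-Dirichlet posterior attains accuracy $2r$ from $n$ shocks with high probability. The constant 2 is best possible. No prior chosen without knowledge of the functional improves the order $\sqrt{\log n}$.

We also treat $d\le n$ independent sources of equal intensity, with vanishing prior parameters and competitors that are accurate on the whole parameter space. There the price of accuracy $2r$ is $d^{2/3}$, up to a factor $(\log n)^{4/3}$.

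## 1. INTRODUCTION AND SUMMARY

Shocks strike a device at the events of a Poisson process of intensity $\lambda$. They inflict independent damages with a common distribution $F$ on $[0,\infty)$; see Esary, Marshall and Proschan (1973). Lo (1979) gave $\lambda$ a gamma prior and $F$ an independent Dirichlet prior (Ferguson, 1973), and estimated survival probabilities under several failure mechanisms. The appeal of this approach is that one posterior distribution answers every question about the device. We ask how much is lost by not building a separate estimator for each question.

Survival probabilities, life quantiles, mean lives and ruin probabilities each move in one direction when the damages become stochastically larger. This monotonicity is our only structural assumption. The functional may be discontinuous, and it may change with the expected number $n$ of observed shocks. We prove the following for a fixed true intensity and large $n$.

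(i) With high probability, the posterior lies within twice the local minimax error of a record shorter by a factor of order $\sqrt{\log n}$. This holds uniformly over monotone functionals and damage distributions (Theorem 3.1).

(ii) Every prior loses this factor on some survival probability, even if 2 is replaced by any larger constant (Theorem 3.2). The gamma-Dirichlet prior therefore has the smallest possible order of worst-case loss. Both results also hold for ordinary samples of fixed size (Corollary 3.1).

(iii) Consider $d\le n$ sources of equal intensity, vanishing prior parameters and the global minimax error. The factor needed to come within twice this error lies between constant multiples of $d^{2/3}$ and $d^{2/3}(\log n)^{4/3}$. The lower bound, for large $d$, again applies to every prior (Theorem 4.1).

These are statements about accuracy. We make no claim about the coverage of credible sets.

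## 2. THE POSTERIOR DISTRIBUTION AND ITS COMPETITORS

We identify a distribution with its distribution function. Inequalities between distributions are pointwise, and $U$ is the uniform distribution on $[0,1]$. The letter $C$ denotes absolute constants.

Write $\mathrm{tv}(P,Q)=\sup_A|P(A)-Q(A)|$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Applied to random vectors, these distances refer to their laws. Recall that $h^2/2\le\mathrm{tv}\le h$, that $h^2$ is subadditive over products, and that neither distance increases under a randomized transformation. The Hellinger distance between two Poisson processes is at most that between their intensity measures.

A *record* of length $S$ lists the times and damages of the shocks in $[0,S]$. The true parameter is $(\lambda_0,F_0)$, with $\lambda_0>0$ fixed. We observe a record of length $T$, with damages $X_1,\dots,X_N$, and put
$$n=\lambda_0T,\qquad L=\log n .$$

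Let the gamma prior have shape $\gamma$ and rate $\theta$, and let the Dirichlet prior have finite parameter measure $\alpha$. By Lo (1979, Theorem 2.1), a posterior draw $(\lambda^*,F^*)$ has conditionally independent components. The first is gamma$(\gamma+N,\theta+T)$ and the second is Dirichlet$(\alpha+\sum\delta_{X_i})$.

Write $X_i=F_0^{-1}(U_i)$ with independent uniform $U_i$, and let $E_i$ be independent standard exponential weights. The gamma representation of the Dirichlet process gives
$$F^*=(1-W)\,\tilde F\circ F_0+WQ,\qquad \tilde F(u)=\frac{\sum_{i\le N}E_i1\{U_i\le u\}}{\sum_{i\le N}E_i},\tag{2.1}$$
where $Q$ is Dirichlet$(\alpha)$ and
$$W=O_P(n^{-1}),\qquad \lambda^*/\lambda_0-1=O_P(n^{-1/2}).\tag{2.2}$$
The joint law of $(\tilde F,W,Q,\lambda^*)$ does not involve $F_0$. We ignore the event $N=0$, whose probability is $e^{-n}$.

We also admit two variants, both with $W=0$. One has $\gamma=\theta=0$ and $\alpha=0$, which gives the Bayesian bootstrap of Rubin (1981). The other is the plug-in estimate, with $E_i=1$ and $\lambda^*=N/T$.

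**Definition 2.1:**

A Borel functional $\psi(\lambda,F)$, with values in $[-\infty,\infty]$, is *monotone* if $F\le G$ implies $\psi(\lambda,F)\le\psi(\lambda,G)$ for every $\lambda$, or if $-\psi$ has this property.

**Definition 2.2:**

Accuracy $r$ is *attainable* on a set $\mathcal N$ from a record of length $S$ if $\psi$ is finite on $\mathcal N$ and some possibly randomized estimator $\hat\psi$, based on that record, satisfies
$$P_{\lambda,F}\{|\hat\psi-\psi(\lambda,F)|>r\}\le1/4\quad\text{for all }(\lambda,F)\in\mathcal N .$$

Our competitors need only be accurate on
$$\mathcal N_T=\{(\lambda,F):\ |\lambda/\lambda_0-1|\le L/\sqrt n,\quad h(F,F_0)\le L/\sqrt n\}.\tag{2.3}$$
They may be designed with full knowledge of $\psi$ and $\mathcal N_T$.

We write $\psi^*=\psi(\lambda^*,F^*)$ and $\psi_0=\psi(\lambda_0,F_0)$. Probabilities concerning $\psi^*$ are taken over both the data and the draw, so they are expected posterior probabilities.

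## 3. ACCURACY OF THE POSTERIOR DISTRIBUTION

For a fixed differentiable functional, the Gaussian limits of Lo (1979, 1987) give more than we do. See also Hjort and Petrone (2007) for quantiles, and Nickl and Söhl (2019) for discretely observed jump processes with smooth priors.

Bickel and Ritov (2003) asked when one estimate can be plugged into many functionals, and Ritov et al. (2014) discussed the Bayesian version. For symmetric functionals of discrete distributions, Acharya et al. (2017) compared one plug-in rule with every competitor. Han (2021) found limits to all such rules by pairing each hypothesis with its own functional, as we do in Theorem 3.2.

The closest earlier method is that of Guo, Huang and Zhang (2019) and Guo et al. (2021), who studied monotone learning problems. They bracket the empirical distribution between shifted copies of the truth and bound a Hellinger distance. Applied to our question, this device costs a factor $d$ times a power of $\log n$. Even with one source, each of about $\log n$ dyadic ranges of quantiles contributes at least order $1/n$ to the squared distance of such a bracket.

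We use instead two *random* distributions, one above $\tilde F$ and one below $U$, whose mixtures are hard to tell apart. Comparison of mixtures goes back to Le Cam (1973). For the matching of their moments, see Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The new task is to imitate Brownian fluctuations by a function that is never positive and yet has a very small mean.

**Proposition 3.1:**

Let $\tilde F$ be as in (2.1), with either choice of weights, and with $N$ Poisson of mean $n$ or $N=n$. Fix $0<c\le1/2$ and put $m=cn/\sqrt L$. For large $n$, one can construct $\tilde F$ together with random distributions $G^+$ and $G^-$ on $[0,1]$ such that

(i) $G^-\le U$, and $P\{\tilde F\le G^+\}\to1$;

(ii) $G^\pm$ have densities at most $L$, and $h(G^\pm,U)\le L/(2\sqrt n)$;

(iii) the laws of the Poisson processes with intensities $mG^+$ and $mG^-$, each averaged over its intensity, are within total variation $Cc+o(1)$.

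**Proof:**

Put $\sigma^2=E(E_1^2)\in\{1,2\}$, $q=\sigma^2m/n\le L^{-1/2}$ and $\bar u=\min(u,1-u)$. For absolutely continuous functions vanishing at 0 and 1, let $\|x\|^2=\int_0^1x'^2$. Choose integers $J$ and $K$ such that, with $u_0=2^{-J-1}$,
$$e^{L^{1/10}}\le nu_0<2e^{L^{1/10}},\qquad L^{2/3}/2<2^K\le L^{2/3}.$$
The intervals $[2^{-i-1},2^{-i}]$, $1\le i\le J$, and their reflections about $1/2$ are called *shells*. There are at most $3L$ of them. Let $\mathbb H_0$ consist of the functions that are linear on each shell and on the two remaining end intervals.

*Step 1. Two random functions.* For a shell $I$ and a level $0\le j<K$, divide $I$ into $k=2^j$ equal intervals. On each, place the symmetric tent function of norm one, whose height is $\frac12\sqrt{|I|/k}$. All these tents are orthonormal and orthogonal to $\mathbb H_0$.

Let $B$ be a Brownian bridge. Let $B_K$ interpolate it linearly at 0, at 1, and at the points dividing each shell into $2^K$ equal parts. Then $B_K$ is a standard Gaussian vector in the span of $\mathbb H_0$ and the tents. Set
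$$x^+=\sqrt q\,B_K .$$

At level $j$ put
$$w=2^{\lfloor2j/5\rfloor},\qquad v=k^{-3/4},\qquad \rho=q/v .$$
Our choice of $K$ ensures that $\rho\le1$. Group the $k$ tents of each shell into *blocks* of $w$ consecutive tents. A block $b$ occupies an interval of length $w|I|/k$.

Let $\tau_b$ equal $\sqrt{v|I|/k}$ on this interval, and let it fall linearly to zero over half that length on either side. Then $\tau_b$ is orthogonal to the tents in $b$, and $\|\tau_b\|^2=4v/w$. With independent Bernoulli$(\rho)$ variables $\beta_b$ and fair signs $\epsilon_e$, define
$$\xi_b=\beta_b\sqrt v\sum_{e\in b}\epsilon_e\,e-(\beta_b-\rho)\tau_b .$$

We have $\xi_b\le\rho\tau_b$, and $\rho\tau_b$ has height $qk^{-1/8}\sqrt{|I|}$. The support of $\tau_b$ lies in the interval concentric with $I$ and twice as long, where $\bar u\ge|I|/2$. At a given level, each point lies in at most $C$ such supports. Summing over the levels gives
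$$\sum_b\xi_b(u)\le Cq\sqrt{\bar u}\;1\{\bar u\ge u_0/2\}.$$
Let $g\in\mathbb H_0$ agree with $\sqrt{\bar u}$ at the endpoints of the shells. Then $\|g\|^2\le CL$, and $g\ge\sqrt{\bar u/2}$ when $\bar u\ge u_0/2$. Hence, for an absolute constant $C_1$,
$$x^-=\sum_b\xi_b-C_1qg\le0 .\tag{3.1}$$

*Step 2. Comparison in Gaussian noise.* The break points of all these functions are multiples of $u_02^{-K}$. They cut $[0,1]$ into at most $CL^{5/3}$ cells $A$. Identify a function $x$ that is linear on the cells with the vector of coordinates $x_A=|A|^{-1/2}\int_Ax'$. This is an isometry. Let $Z$ be an independent standard normal vector indexed by the cells. We claim that
$$\mathrm{tv}(x^++Z,\ x^-+Z)\le Cq\sqrt L\le 2Cc .\tag{3.2}$$

Let $\eta_b$ be the component of $x^+$ along the tents of $b$. Proposition A.1 gives
$$h^2(\xi_b+Z,\ \eta_b+Z)\le Cq^2(w^{-2}+w^2v^2+v)\le Cq^2k^{-7/10}.$$
There are at most $CLk^{3/5}$ blocks at level $j$. The supports of their functions $\tau_b$ are intervals with bounded overlap. We can therefore split these blocks into at most $C$ classes, with disjoint supports within each class.

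The blocks of a class lie in orthogonal subspaces. By subadditivity of $h^2$, with sums taken over one class,
$$\mathrm{tv}\Big(\sum\xi_b+Z,\ \sum\eta_b+Z\Big)\le Cq\sqrt L\,2^{-j/20}.$$
Adding the same independent vector to both sides cannot increase this distance. We may thus replace the $\eta_b$ by the $\xi_b$ one class at a time, at a total cost of $Cq\sqrt L$.

Removing the $\mathbb H_0$ component of $x^+$ changes $2J+1$ variances from $1+q$ to 1, which costs $Cq\sqrt L$. The shift by $C_1qg$ costs at most its norm, which is of the same order. This proves (3.2).

*Step 3. Return to Poisson observations.* The $\xi_b$ are independent and centered, with $E\|\xi_b\|^2\le5qw$. It follows that $E\|x^-\|^2\le CqL^{5/3}$, and the same bound holds for $x^+$ by counting dimensions. Replace $x^\pm$ by zero whenever $\|x^\pm\|^2>qL^{11/6}$. This happens with probability $o(1)$ and preserves the inequality $x^-\le0$.

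The smallest of the numbers $\mu_A=m|A|$ grows faster than every power of $L$. For $x=x^\pm$, the function $G_x=U+x/\sqrt m$ therefore has a density between $1/2$ and 2, and
$$h^2(G_x,U)\le\|x\|^2/m\le2L^{11/6}/n .\tag{3.3}$$

Under intensity $mG_x$, the cell counts are independent Poisson variables with means $\mu_A+\sqrt{\mu_A}\,x_A$. Given the counts, the points are uniform in their cells.

We use the classical fact that Poisson$(\mu)$ is within total variation $C/\sqrt\mu$ of $N(\mu,\mu)$ rounded to the nearest integer. After also changing each variance to $\mu_A$, we find that the counts are within total variation
$$C\sum_A(1+|x_A|)/\sqrt{\mu_A}=o(1)$$
of the rounded variables $\mu_A+\sqrt{\mu_A}(x_A+Z_A)$. By (3.2), assertion (iii) holds for $G_{x^+}$ and $G_{x^-}$. We take $G^-=G_{x^-}$.

*Step 4. Domination of $\tilde F$.* Let $D(u)=\sum_{i\le N}E_i(1\{U_i\le u\}-u)$, so that $\tilde F-U=D/\sum E_i$. Given $N$ and the weights, $D(u)/(1-u)$ is a martingale. Doob's inequality gives $E\sup_{u\le z}D(u)^2\le Cz\,EN$ for $z\le1/2$. By symmetry and summation over dyadic ranges,
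$$E\sup_{z_1\le\bar u\le z_2}D(u)^2/\bar u\le C\,EN\,\log(2z_2/z_1).\tag{3.4}$$

If $N$ is Poisson, then $D(u)=Y(nu)-uY(n)$, where $Y$ is a compound Poisson process of unit rate with jumps $E_i$. Komlós, Major and Tusnády (1976) showed that a centered random walk, whose steps have a finite moment generating function near zero, can be coupled with a Brownian motion of the same variance so that the largest discrepancy in $n$ steps is $O_P(\log n)$. The largest oscillations of $Y$ and of the Brownian motion over these unit intervals are also $O_P(L)$. We can therefore choose $B$ so that
$$\sup_u|D(u)-\sigma\sqrt n\,B(u)|=O_P(L).$$

If $N=n$, compare $D$ with its Poisson version built from the same sequence. The difference is, up to sign, a process of the same kind with at most $\sqrt n$ terms on average, and (3.4) applies to it.

On each of the $2^K$ parts of a shell $I$, the process $B-B_K$ is a Brownian bridge of duration $|I|2^{-K}$. The supremum of a standard bridge has Gaussian tails, so a union bound gives
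$$\sup_{\bar u\ge u_0}|B-B_K|/\sqrt{\bar u}=O_P\big(L^{-1/3}\sqrt{\log L}\,\big).$$
Also $G_{x^+}=U+\sigma B_K/\sqrt n$ with probability tending to one, and $\sum E_i=n+O_P(\sqrt n)$. Together with (3.4), these estimates yield
$$\sup_{\bar u\ge u_0}\sqrt{n/\bar u}\;|\tilde F-G_{x^+}|=o_P(L^{-3/10}).\tag{3.5}$$

For the end intervals put $\phi(z)=\min(\sqrt z,\ z\sqrt{nL})$. With probability tending to one, no $U_i$ lies within $1/(nL)$ of an endpoint, and then $|\tilde F-U|=\bar u$ there. On the rest of the end intervals we use (3.4). Finally, $|B_K|=O_P(1)\,\bar u/\sqrt{u_0}$ on these intervals, and $\bar u/\sqrt{u_0}\le\phi(\bar u)$. Hence
$$\sup_{0<\bar u\le u_0}\sqrt n\,|\tilde F-G_{x^+}|/\phi(\bar u)=O_P(L^{1/20}).\tag{3.6}$$

Define
$$a(u)=n^{-1/2}\big\{L^{-3/10}\phi(\bar u)+L^{1/10}\phi(\min(\bar u,u_0))\big\}.$$
By (3.5) and (3.6), $P\{\tilde F\le G_{x^+}+a\}\to1$. We have $|a'|\le2L^{3/5}$. Since $\int_0^z\phi'^2=1+\frac14\log(nLz)$ for $z\ge1/(nL)$, we also have $\|a\|^2\le CL^{2/5}/n$.

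Proposition A.2 now provides a distribution $G^+\ge\min(1,G_{x^+}+a)$, with density at most $2+2L^{3/5}$, such that
$$m\,h^2(G^+,G_{x^+})\le2m\|a\|^2\le CL^{-1/10}.$$
With (3.1), (3.3) and Step 3, this proves all three assertions. ||

**Theorem 3.1:**

Fix $\lambda_0$, the prior parameters, and $\delta>0$. There are $c>0$, depending only on $\delta$, and $T_0$ such that the following holds for all $T\ge T_0$, all $F_0$, all monotone $\psi$ and all $r\ge0$. If accuracy $r$ is attainable on $\mathcal N_T$ from a record of length $cT/\sqrt L$, then
$$P\{|\psi^*-\psi_0|>2r\}\le\delta .$$
For the Bayesian bootstrap and the plug-in estimate, attainability is needed only on the part of $\mathcal N_T$ where $F\ll F_0$ and $dF/dF_0\le L$.

**Proof:**

We may assume that $\psi$ is nondecreasing in $F$. Let $\kappa$ be odd, and let $\hat\psi$ be the median of $\kappa$ independent copies of the competing estimator. It uses a record of length $\kappa cT/\sqrt L$. By Hoeffding's inequality, its error exceeds $r$ with probability at most $\varepsilon=e^{-\kappa/8}$ on $\mathcal N_T$.

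Apply Proposition 3.1 with $\kappa c\le1/2$ in place of $c$, and consider the random parameters
$$\nu^-=(\lambda_0,\ G^-\circ F_0),\qquad \nu^+=(\lambda^*,\ (1-W)\,G^+\circ F_0+WQ).$$
Here $G\circ F_0$ is the image of $G$ under $F_0^{-1}$. Thus $\nu^-\in\mathcal N_T$ and $\psi(\nu^-)\le\psi_0$. By (2.1) and (2.2), with probability tending to one, $\nu^+\in\mathcal N_T$ and $\psi(\nu^+)\ge\psi^*$. When $W=0$, both damage distributions have density at most $L$ with respect to $F_0$.

The records generated by $\nu^+$ and by $(\lambda_0,G^+\circ F_0)$ are, conditionally, within Hellinger distance
$$\sqrt m\,\big(|\sqrt{\lambda^*/\lambda_0}-1|+\sqrt{2W}\,\big)=o_P(1).$$
Shock times are uniform and independent of the damages. The averaged laws of the records under $\nu^+$ and $\nu^-$ are therefore within total variation $C\kappa c+o(1)$. None of the error terms depends on $F_0$, $\psi$ or $r$.

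The event $\{\hat\psi>\psi_0+r\}$ has probability at most $\varepsilon$ under $\nu^-$. Under $\nu^+$ its probability is at least $P\{\psi^*>\psi_0+2r\}-\varepsilon-o(1)$. Consequently
$$P\{\psi^*>\psi_0+2r\}\le2\varepsilon+C\kappa c+o(1).$$
For the other tail, apply Proposition 3.1 to the variables $1-U_i$ and reflect, which reverses both inequalities in (i). Now choose $\kappa$ large, then $c$ small, then $T_0$ large. ||

By Markov's inequality, the posterior median is within $2r$ of $\psi_0$ with probability at least $1-2\delta$.

The constant 2 cannot be lowered. Take $\psi=1\{F(1)>1/2\}$ and $F_0(1)=1/2$. The constant estimator $1/2$ has accuracy $1/2$, while $P\{|\psi^*-\psi_0|=1\}\to1/2$.

We next show that a change of prior cannot help. By a *rule* we mean any randomized map from the record on $[0,T]$ to a parameter $(\lambda^*,F^*)$. A posterior draw under any prior is a rule, even if the prior depends on $T$.

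**Theorem 3.2:**

Fix $\lambda_0$, $M\ge1$ and $0<\delta<1$. There are $C_0$, $r>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every rule, there exist $F_0$ and a monotone survival probability $\psi$ such that

(i) accuracy $r$ is attainable on the whole parameter space from a record of length $C_0T/\sqrt L$;

(ii) $P\{|\psi^*-\psi_0|>Mr\}\ge1-\delta$.

**Proof:**

Let $A$ be a large absolute constant. Put $p=A/\sqrt L$, $t=pT$, $m=pn$ and $J=\lfloor\log_4\sqrt n\rfloor$. For $1\le i\le J$ put $f_i=4^{-i}$ and $\eta_i=(nf_i)^{-1/2}/4$.

Given independent fair signs $\omega_i$, let $F_0$ have mass $f_i(1-\omega_i\eta_i)/2$ at $2i-1$ and mass $f_i(1+\omega_i\eta_i)/2$ at $2i$. The remaining mass is at 0.

Let $N_i$ count the shocks in $[0,t]$ with damage above $2i-1$. Write $b_i$ for its mean under an arbitrary parameter, and $a_i$ for its true mean. Then
$$a_i=\bar a_i+\omega_i\sqrt{pmf_i}\,/8,$$
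where $\bar a_i$ does not depend on the signs. For large $n$, $mf_i/3\le a_i\le mf_i$ and $a_i\ge n^{1/3}$. Set $\Delta_i=(b_i-a_i)/\sqrt{a_i}$, and call a parameter *bad* if $|\Delta_i|\ge\sqrt p/8$ for at least $J/5$ indices.

The observed shocks of sizes $2i-1$ and $2i$ form independent parts of the data as $i$ varies. The two possible laws of part $i$ satisfy $h^2\le2nf_i\eta_i^2=1/8$. Proposition A.3, applied to $b_i^*-\bar a_i$, shows that $(\lambda^*,F^*)$ is bad with probability tending to one, uniformly over rules.

Define
$$S_\pm=\#\{i:N_i>a_i\pm\sqrt{a_i}\}.$$
We first show that, under every parameter,
$$\operatorname{Var}S_\pm\le CJ .\tag{3.7}$$
If $b_i\notin[a_i/2,2a_i]$, Chebyshev's inequality bounds the variance of the $i$th indicator by $Cn^{-1/3}$. Such indices contribute $o(1)$ to the standard deviation.

For two remaining indices with $l\ge i+3$, we have $b_l/b_i\le12\cdot4^{i-l}<1/2$. The variable $N_i-N_l$ is Poisson and independent of $N_l$, and its largest atom is at most $C/\sqrt{b_i}$. The conditional mean of the $i$th indicator given $N_l$ is therefore $C/\sqrt{b_i}$-Lipschitz. The covariance of the two indicators is then at most $C\sqrt{b_l/b_i}\le C2^{i-l}$, which proves (3.7).

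Let $\Psi(\Delta)=P\{|Z+\Delta|\le1\}$ for a standard normal $Z$. Uniformly over parameters,
$$P\{a_i-\sqrt{a_i}<N_i\le a_i+\sqrt{a_i}\}=\Psi(\Delta_i)+O(n^{-1/12}).$$
This follows from the Berry–Esseen bound when $|\Delta_i|\le a_i^{1/4}$, and from Chebyshev's inequality otherwise.

Now $\Psi(0)-\Psi(\Delta)\ge\min(\Delta^2,1)/C$, and $Jp\ge A\sqrt J/2$. Write $E_0$ for the true expectation. At every bad parameter we obtain
$$(ES_+-E_0S_+)+(E_0S_--ES_-)\ge4z,\qquad z=c_1A\sqrt J,$$
with $c_1>0$ absolute. Define the monotone functionals
$$\psi_\pm(\lambda,F)=P_{\lambda,F}\{S_\pm\le E_0S_\pm\pm z\}.$$
For large $A$, (3.7) gives $\psi_+\ge3/4$ and $\psi_-\le1/4$ at the truth. At a bad parameter it gives $\psi_+\le1/4$ or $\psi_-\ge3/4$. One of the two functionals thus moves by at least $1/2$.

Each $\psi_\pm$ is the probability that a system of $J$ components survives to time $t$. Component $i$ tolerates a prescribed number of shocks above $2i-1$, and the system tolerates a prescribed number of failed components. The mixture $\psi=\pi\psi_++(1-\pi)\psi_-$ is the survival probability of such a system with random tolerances.

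Take $\pi$ uniform on $[0,1]$. An affine function whose modulus is at least $1/2$ at an endpoint has modulus at most $\delta/16$ on a set of measure at most $\delta/2$. Averaging over $\omega$ and $\pi$ therefore gives
$$P\{|\psi^*-\psi_0|>\delta/16\}\ge1-\delta/2-o(1).$$
Some fixed $\omega$ and $\pi$ then satisfy (ii) with $r=\delta/(16M)$.

Finally, $\psi$ is the mean of a $[0,1]$-valued function of a record of length $t$. Averaging this function over $\lceil2/r^2\rceil$ consecutive records gives an error above $r$ with probability at most $1/8$. This proves (i). ||

**Corollary 3.1:**

Theorems 3.1 and 3.2 hold for functionals $\psi(F)$ and $n$ independent observations from $F_0$. The competitors then receive $\lfloor cn/\sqrt L\rfloor$ and $\lfloor C_0n/\sqrt L\rfloor$ observations, respectively.

In particular, let $r_n(\psi)$ be the infimum of the accuracies attainable on all distributions from $n$ observations. Let $e_n(\psi)$ be the same infimum for the particular estimator $\psi(F^*)$. There is an absolute $c>0$ such that, for $n\ge n_0(\alpha)$ and every real monotone $\psi$,
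$$r_n(\psi)\le e_n(\psi)\le2\,r_{\lfloor cn/\sqrt{\log n}\rfloor}(\psi).$$

**Proof:**

Proposition 3.1 covers $N=n$. A Poisson process with twice the required mean contains the samples needed by the competitor with probability tending to one. The proof of Theorem 3.1 therefore applies, and $\delta=1/4$ gives the display.

For Theorem 3.2, run the given rule on the first $n$ damages of a record with $2n$ expected shocks, and set $\lambda^*=\lambda_0$. After $C_0$ is enlarged, a competitor estimating $\psi(\lambda_0,\cdot)$ can simulate its record from its sample. Both simulations fail with probability $o(1)$. ||

## 4. APPLICATIONS

In each case below, monotonicity follows by generating all damages from common uniform variables.

**Case (1):**

Let survival to time $t$ be any event that cannot be destroyed by reducing a damage. Its probability $\bar H(t)$ is monotone. This includes the cumulative damage, changing threshold and random threshold models of Lo (1979). The functional $\log(1-\bar H(t))$ is monotone too, so Theorem 3.1 also concerns the relative accuracy of small failure probabilities.

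**Case (2):**

In the same models, the mean life $\int_0^\infty\bar H(t)\,dt$ and every quantile of the life distribution are monotone.

**Case (3):**

When damages are insurance claims, ruin probabilities over finite or infinite horizons are monotone, and so is the mean claim. Some of these are sensitive to very slight contamination. For them, the density restriction in the last sentence of Theorem 3.1 is useful.

In all three cases a frequentist rate implies a posterior rate. Suppose that, for all large $S$, accuracy $O(S^{-\beta})$ is attainable on a fixed neighborhood of $(\lambda_0,F_0)$, with Hellinger distance used for $F$. Then Theorem 3.1 gives
$$\psi^*-\psi_0=O_P\big((\sqrt{\log T}/T)^\beta\big).$$

### 4.1 The Case of Several Sources of Shocks

Suppose that $d$ independent sources are observed on $[0,T]$. The parameter is $(\lambda_j,F_j)_{j\le d}$, and each true intensity equals $\lambda_0$. A functional is monotone if it is monotone in all the $F_j$, in the same direction. A record now covers all the sources.

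**Theorem 4.1:**

(i) Use independent Bayesian bootstrap posteriors, or plug-in estimates, for the sources. For every $\delta>0$ there are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$, $1\le d\le n$, all true damage distributions and all monotone $\psi$. If accuracy $r$ is attainable on the whole parameter space from a record of length $cTd^{-2/3}L^{-4/3}$, then $P\{|\psi^*-\psi_0|>2r\}\le\delta$.

(ii) There are absolute constants $C_0$ and $d_0$ such that, for $d_0\le d\le n$ and every rule, some true damage distributions and some monotone $\psi$ satisfy the following. Accuracy $1/4$ is attainable on the whole parameter space from a record of length $C_0Td^{-2/3}$, but $P\{|\psi^*-\psi_0|=1\}\ge1/3$.

**Proof:**

(i) Put $p=cd^{-2/3}L^{-4/3}$, with $c\le1$, and $k=\lceil p^{-1/2}\rceil$. For one source, $T\lambda^*F^*$ can be represented as the image under $F_0^{-1}$ of $V=\sum_{i\le N}E_i\delta_{U_i}$.

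Define shells and $g$ as in Proposition 3.1, but now with $kL^2\le nu_0<2kL^2$. The cells are the two end intervals and the $k$ equal parts of each shell. There are at most $CkL$ cells, and each has $n|A|\ge L^2$.

For $|s|\le1/2$ we have $Ee^{sE_1}-1-s\le2s^2$. The exponential maximal inequality therefore gives, on a cell $A$ with left endpoint $y$,
$$\sup_{u\in A}|V[y,u]-n(u-y)|\le6\sqrt{Ln|A|}\tag{4.1}$$
except with probability at most $n^{-4}$. With probability tending to one, (4.1) holds for every cell of every source.

Let $\bar V$ equal $V$ on the end cells, and let it spread $V(A)$ uniformly over every other cell. Put $a=12\sqrt{nL/k}\,g$, and write $a(A)$ for its increment over $A$. When (4.1) holds throughout, rescale $\bar V$ on each cell to have mass $V(A)+a(A)$, and call the result $V^+$. Otherwise put $V^+=\bar V$.

Under (4.1), $V(A)\ge n|A|/2$ and $a(A)=o(n|A|)$, so $V^+$ is a positive measure. It has the same total mass as $V$, and $V^+[0,u]\ge V[0,u]$ for all $u$. On the inner cells this follows from (4.1), since $g\ge\sqrt{|I|}$ on a shell $I$. On the end cells it holds because the left one is scaled up and the right one down.

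We pass from the averaged Poisson process with intensity $pV^+$ to the one with intensity $pnU$ in three steps.

First replace $V^+$ by $\bar V$. The conditional squared Hellinger cost is at most $2p\|a\|^2/n\le CpL^2/k$ per source.

Next spread the mass of each end cell uniformly. Given the weights in such a cell, the atoms have independent uniform positions. The averaged law therefore changes by at most the probability that some atom is hit twice. This is at most $Cp^2nu_0\le Cp^2kL^2$ per source.

The cells now carry independent mixed Poisson counts. Let $\zeta=(V(A)-n|A|)/\sqrt{n|A|}$, replaced by zero if its modulus exceeds $6\sqrt L$. These replacements have total probability $o(1)$, and $(E\zeta)^2\le2n^{-4}$. Since $pL\le1$, the chi-square divergence of the count from Poisson$(pn|A|)$ is
$$Ee^{p\zeta\zeta'}-1\le p(E\zeta)^2+Cp^2\le Cp^2,$$
where $\zeta'$ is an independent copy of $\zeta$.

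For all the sources together, the total variation cost is at most
$$C\sqrt{dpL^2/k}+Cdp^2kL^2+C\sqrt{dp^2kL}+o(1)\le Cc^{3/4}+o(1).$$
The proof of Theorem 3.1 now applies. We take $\nu^-$ to be the truth, and obtain $\nu^+$ from the measures $V^+$.

(ii) Let $k=\lfloor(d/A)^{1/3}\rfloor$ with $A$ a large constant. Choose $\mu_{ji}$ independently and uniformly from $\{2,3\}$, for $j\le d$ and $i\le k$. The true distribution of source $j$ has mass $\mu_{ji}/n$ at $k+1-i$, and its remaining mass at 0.

For any parameter put $R_{j0}=0$ and
$$R_{ji}=T\lambda_j(1-F_j(k-i)),\qquad \nu_{ji}=R_{ji}-R_{j,i-1},\qquad x_{ji}=\nu_{ji}-\mu_{ji}.$$
Write $R^0_{ji}$ for the true values. Define
$$\ell=\sum(R_{ji}-R^0_{ji})=\sum(k+1-i)x_{ji},$$
$$\mathcal E=\sum x_{ji}^2,\qquad \Theta=\ell+\tfrac1{12}\sum\min(x_{ji}^2,1).$$
The last term is $\frac13$-Lipschitz in each $R_{ji}$, so both $\ell$ and $\Theta$ increase with each $R_{ji}$. With $z=dk/480$, let
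$$\mathcal A_1=\{R_{ji}\le R_{ji}^0\text{ for all }j,i\},\qquad \mathcal B_1=\{\Theta\ge z\},$$
$$\mathcal A_2=\{\ell\ge0\},\qquad \mathcal B_2=\{\ell\le-z\}.$$

On $\mathcal A_1$, fix $j$ and put $D_i=R^0_{ji}-R_{ji}\ge0$. Since $D_i-D_{i-1}=-x_{ji}\le3$,
$$\sum_ix_{ji}^2=2\sum_iD_i(D_i-D_{i-1})-D_k^2\le6\sum_iD_i .$$
Hence $\ell+\mathcal E/12\le-\mathcal E/12$ on $\mathcal A_1$. On $\mathcal B_1$ we have $\ell+\mathcal E/12\ge z+(\mathcal E-dk)_+/12$. In both cases the distance from $z/2$ is at least $(dk+\mathcal E)/C$.

A record of length $T/k^2$ gives independent Poisson counts $N_{ji}$ with means $\nu_{ji}/k^2$. Estimate $\nu$ by $k^2N$ and $\nu^2$ by $k^4N(N-1)$. The resulting unbiased estimate of a quadratic $f(\nu)$ has variance $k^2\nu f'^2+k^4\nu^2f''^2/2$. For $\ell+\mathcal E/12$ the variance is therefore at most
$$C\{k^4(dk+\mathcal E)+k^2\mathcal E^{3/2}\}.$$
Comparing this estimate with $z/2$ tests $\mathcal A_1$ against $\mathcal B_1$, with error probability at most $C\sqrt{k^3/d}$.

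The estimate of $\ell$ has variance at most $k^3(|\ell|+3dk^2)$. Comparing it with $-z/2$ tests $\mathcal A_2$ against $\mathcal B_2$, with error probability at most $Ck^3/d$. Both bounds are below $1/4$ when $A$ is large.

For $s=1,2$, let $\psi_s$ be 0 on $\mathcal A_s$, 1 on $\mathcal B_s$ and $1/2$ elsewhere. It is monotone and vanishes at the truth. Reporting $1/4$ or $3/4$ according to the test attains accuracy $1/4$ at every parameter.

It remains to examine the rule. Give it additional information by splitting the zero damages of source $j$ into independent Poisson groups, with means $5-\mu_{ji}$ for $i\le k$ and one further group of mean $n-5k$. The data concerning $\mu_{ji}$ then have two possible laws, with $h^2\le2(\sqrt3-\sqrt2)^2<1/4$.

Apply Proposition A.3 to $\nu^*_{ji}-5/2$. For large $d$, with probability at least $2/3$, at least $dk/5$ pairs have $|x^*_{ji}|\ge1/2$. Then $\Theta-\ell\ge2z$, so the output lies in $\mathcal B_1\cup\mathcal B_2$. For some fixed $\mu$ and $s$, it lies in $\mathcal B_s$ with probability at least $1/3$. ||

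Thus the exponent $2/3$ is sharp for any accuracy factor in $[2,4)$. We have not determined the exponent for larger factors, or the exact logarithmic term when $d$ grows.

## APPENDIX

**Proposition A.1:**

Suppose that $0<q\le\min(v,1/2)$ and $wv\le1$, and put $\rho=q/v$. Let $e_1,\dots,e_w$ be orthonormal vectors in a Euclidean space, and let $\tau$ be orthogonal to them with $\|\tau\|^2=4v/w$. Put
$$\xi=\beta\sqrt v\sum\epsilon_ie_i-(\beta-\rho)\tau,\qquad \eta=\sqrt q\sum Z_ie_i ,$$
where $\beta$ is Bernoulli$(\rho)$, the $\epsilon_i$ are fair signs, the $Z_i$ are standard normal, and all are independent. For a further independent standard normal vector $Z$,
$$h^2(\xi+Z,\ \eta+Z)\le Cq^2(w^{-2}+w^2v^2+v).$$

**Proof:**

The density of $\eta+Z$ with respect to the law of $Z$ is $f_\eta(z)=Ee^{\langle\eta,z\rangle-\|\eta\|^2/2}$, and similarly for $\xi$. As in Wu and Yang (2020), Jensen's inequality bounds it below: $f_\eta\ge e^{-wq/2}\ge1/2$. With primes denoting independent copies,
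$$h^2\le2E\big(f_\xi(Z)-f_\eta(Z)\big)^2=2\big(Ee^{\langle\xi,\xi'\rangle}-2Ee^{\langle\xi,\eta'\rangle}+Ee^{\langle\eta,\eta'\rangle}\big).$$
The last two expectations satisfy
$$Ee^{\langle\xi,\eta'\rangle}=Ee^{q\beta vw/2}\ge1+wq^2/2,$$
$$Ee^{\langle\eta,\eta'\rangle}=(1-q^2)^{-w/2}\le1+wq^2/2+Cw^2q^4 .$$
With $s=4v/w\le4$, the first satisfies
$$\begin{aligned}Ee^{\langle\xi,\xi'\rangle}&=Ee^{s(\beta-\rho)(\beta'-\rho)}+\rho^2e^{s(1-\rho)^2}(\cosh^wv-1)\\&\le1+Cs^2\rho^2+\tfrac12wq^2(1+Cwv^2+Cs).\end{aligned}$$
The terms $1+wq^2/2$ cancel. Since $q\le v$, what remains has the stated order. ||

**Proposition A.2:**

Let $G$ be a distribution on $[0,1]$ with density $f\ge1/2$. Let $a\ge0$ be Lipschitz with $a(0)=a(1)=0$. There is a distribution $G^+\ge\min(1,G+a)$, with density at most $f+|a'|$, such that $h^2(G^+,G)\le2\int a'^2$.

**Proof:**

Take $G^+(u)=\min\{1,\max_{y\le u}(G+a)(y)\}$. Let $u_1$ be the first point where $G+a=1$. Let $O$ consist of $(u_1,1)$ and the points before $u_1$ where $G+a$ is below its running maximum.

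The density of $G^+$ is zero on $O$, and equals $f+a'$ almost everywhere else. The function $G+a$ takes equal values at the two ends of each component of $O$. Thus $\int_Of=-\int_Oa'$, and the Cauchy–Schwarz inequality gives $\int_Of\le\int_Oa'^2/f$. Outside $O$ we have $(\sqrt{f+a'}-\sqrt f)^2\le a'^2/f$. Adding the two contributions proves the bound. ||

The last proposition is a form of the hypercube argument of Assouad (1983).

**Proposition A.3:**

Let $\omega_1,\dots,\omega_J$ be independent fair signs. Given these, let $Y_0,\dots,Y_J$ be independent. Suppose that the law of $Y_0$ is free of the signs, and that the law of $Y_i$ depends only on $\omega_i$, its two versions being within total variation $1/2$. Then, for any real randomized statistics $z_1,\dots,z_J$ based on the $Y_i$,
$$P\big\{\#\{i:\omega_iz_i\le0\}\ge J/5\big\}\ge1-e^{-J/200}.$$

**Proof:**

Write the two laws of $Y_i$ as $(Q_i+Q_i^\pm)/2$, where $Q_i$ is common to both. Generate $Y_i$ by tossing a fair coin to choose between the two terms.

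Given the coins, the data and the statistics, the signs for which $Q_i$ was chosen remain independent and fair. The count is therefore stochastically at least binomial$(J,1/4)$. Hoeffding's inequality completes the proof. ||
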